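# Strongest Convexity Cuts via Inscribed Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein and Nediak described the convex sets and concave functions that suffice to generate all strongest convexity cuts. Each is built from one affine function per point of the nonempty set to be preserved. This paper gives a short proof of their result that invokes no separation theorem and no continuity theorem for concave functions. One minimum-norm problem over inscribed balls supplies the affine functions, in the general and mixed-integer settings at once. In the mixed-integer setting, the conclusion about strongest cuts requires the edge directions of the cone to be linearly independent, as they are for a simplex basis. An example shows that this condition, tacit in the original argument, cannot be dropped there. The general setting does not need it.

## 1 Introduction

This paper concerns the structure of *convexity cuts*, also called *intersection cuts*. They originate in Tuy's work on concave minimization [12], and were developed for integer programming by Balas [1] and Glover [7]. Such a cut is determined by the points at which the edges of a cone leave an *admissible* convex set, whose interior contains the vertex of the cone but no point of a given set $Y$. Eckstein and Nediak [6] showed that one need only consider sets defined by one inequality per point of $Y$, or equivalently the associated concave functions. In mixed-integer programming (MIP), these inequalities need only involve the integer variables.

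The proof in [6] has several stages. It applies the separation theorem, then treats continuous variables by a separate analysis of the closure of a projection. For the functions, it bounds a rescaled family of normals and appeals to the continuity of finite concave functions. It validates and compares cuts through parametric descriptions of parts of the cone. The later theory of $S$-free sets [3, 4, 5] handles validity quickly by means of gauge functions, but still obtains its halfspaces by separation; see for example [4, Lemma 4].

One can shorten the original argument by citing a separation theorem for affine sets [10, Theorem 11.2]. That only relocates the work, since the case in which $Y$ is a single boundary point *is* the supporting hyperplane theorem. The usual proof of that theorem separates exterior points by projection, approaches the boundary point from outside, and extracts a convergent subsequence of normals; see for example [9]. Other proofs use induction [13] or a reduction to cones [11].

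Our aim is a proof that is short even with this work included. The only existence result it uses is that a nonempty closed subset of Euclidean space has a point of least norm. We apply this fact to a set of vectors that represent the balls inscribed in the admissible set. Interior points, boundary points and continuous variables then need no separate treatment. Scaling the resulting normals to unit length makes the admissibility of the set and of the function follow from one equivalence.

The ingredients have precedents. Perturbing a least-norm point is the classical device behind the projection proof. The vector we select is a version of the *incenter* of a convex cone, studied by Henrion and Seeger [8]. As we recall, it is known that the incenter lies in the dual cone, and we claim no priority for that observation. Our validity calculation is the standard one for disjunctive cuts [2]. What we offer is the direct proof assembled from these ideas, together with the treatment of dependent edges.

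Section 2 gives the definitions and states the theorem. Section 3 proves the assertions about sets and functions, and Section 4 deduces the assertion about strongest cuts for linearly independent edges. Appendix A covers dependent edges in the general setting.

## 2 Convexity cuts, admissible sets and admissible functions

Fix $1\le p\le n$ and a nonempty set $Y'\subseteq\mathbb R^p$, and let $Y=Y'\times\mathbb R^{n-p}$. The choice $p=n$ makes $Y$ an arbitrary nonempty set, so one notation covers both settings of [6]. For $x\in\mathbb R^n$, we write $x'$ for the vector of its first $p$ coordinates. Norms are Euclidean, and $B(c,r)$ is the open ball in $\mathbb R^n$ with center $c$ and radius $r>0$.

Fix also a point $\bar x\in\mathbb R^n$ and a cone with edge directions $\xi_1,\dots,\xi_k$:

$$K=\Big\{\bar x+\sum_{i=1}^k\mu_i\xi_i:\ \mu\ge0\Big\}.$$

**Example 2.1.** In MIP, $Y'$ consists of assignments to the $p$ integer variables, and $\bar x$ is a basic solution of the linear relaxation. Each $\xi_i$ moves exactly one nonbasic variable, a different one for each $i$. These directions are therefore linearly independent.

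A set $X\subseteq\mathbb R^n$ is *admissible* if it is closed and convex, $\bar x\in\operatorname{int}X$, and $Y\cap\operatorname{int}X=\emptyset$. A function $f:\mathbb R^n\to\mathbb R$ is *admissible* if it is continuous and concave, $f(\bar x)>0$, and $f\le0$ on $Y$. The set *corresponding* to $f$ is $\{x:f(x)\ge0\}$.

For an admissible set $X$, let

$$t_i(X)=\sup\{t\ge0:\bar x+t\xi_i\in X\}\in(0,\infty],\qquad \tau_i(X)=1/t_i(X),$$

with $1/\infty=0$. We say that $X$ *generates the convexity cut* $\alpha^\top(x-\bar x)\ge1$ if

$$\alpha^\top\xi_i=\tau_i(X),\qquad i=1,\dots,k. \tag{1}$$

This is the definition of [6, Remark 2.3], with the violation at $\bar x$ scaled to one. A function generates the cuts of its corresponding set.

A linear inequality is *valid* if it holds on $K\cap Y$. It is *stronger* than another if its solutions in $K$ form a proper subset of the other's. A cut is *strongest* if no valid inequality is stronger.

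Finally, for a mapping $d:Y'\to\mathbb R^p\setminus\{0\}$, define

$$f(x\mid d)=\inf_{y\in Y'}d(y)^\top(x'-y),\qquad \bar X(d)=\{x:\ d(y)^\top(x'-y)\ge0\ \ \forall y\in Y'\}. \tag{2}$$

Thus $\bar X(d)$ corresponds to $f(\cdot\mid d)$, and it does not change when each $d(y)$ is multiplied by a positive number. (We exclude empty $Y'$ because the infimum would be $+\infty$. In that case $\bar X(d)=\mathbb R^n$, and the assertions below about sets are trivial.)

The following theorem collects the structural results of [6]. Part (a) comprises their Propositions 2.10 and 2.12. Part (b) comprises Propositions 3.1 and 3.3 and Corollary 3.4, and part (c) comprises Corollaries 2.11 and 2.13.

**Theorem 2.2.**

*(a) Every admissible set is contained in an admissible set of the form $\bar X(d)$.*

*(b) Every admissible set $\bar X(d)$ corresponds to an admissible function $f(\cdot\mid\bar d)$. Conversely, the set corresponding to any admissible function is admissible. In particular, $\bar X(d)$ is admissible whenever $f(\cdot\mid d)$ is.*

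*(c) Suppose that $\xi_1,\dots,\xi_k$ are linearly independent, or that $p=n$. Then every strongest convexity cut is generated by an admissible set and by an admissible function of the forms (2).*

Corollary 2.13 of [6], which concerns $p<n$, is printed without the independence condition. Example 4.3 shows that it is false without it.

## 3 Constructing the sets and functions from inscribed balls

The first lemma produces the normals.

**Lemma 3.1.** *Let $X$ be admissible and $y\in Y'$. Let $z$ be a point of least norm in*

$$D=\operatorname{cl}\Big\{\frac{c'-y}{r}:\ B(c,r)\subseteq X\Big\}.$$

*Then $z\ne0$, and $z^\top(x'-y)\ge0$ for all $x\in X$.*

*Proof.* The closed set $D$ is nonempty because $\bar x\in\operatorname{int}X$, so $z$ exists.

Take any ball $B(c,r)\subseteq X$. It lies in $\operatorname{int}X$, so it misses $Y$. Replacing the first $p$ coordinates of $c$ by $y$ gives a point of $Y$ at distance $\|c'-y\|$ from $c$. Hence $\|c'-y\|\ge r$. Every element of $D$ therefore has norm at least one, and $z\ne0$.

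Now fix $x\in X$ and $t>0$, and put $\lambda=1/(1+tr)$. By convexity, $X$ also contains the ball $\lambda B(c,r)+(1-\lambda)x$, which contributes to $D$ the vector

$$\frac{\lambda c'+(1-\lambda)x'-y}{\lambda r}=\frac{c'-y}{r}+t(x'-y).$$

Taking closures gives $D+t(x'-y)\subseteq D$. By the choice of $z$,

$$0\le\|z+t(x'-y)\|^2-\|z\|^2=2t\,z^\top(x'-y)+t^2\|x'-y\|^2.$$

Divide by $t$ and let $t\downarrow0$. □

Geometrically, $r/\|c'-y\|$ measures how large the projected ball appears from $y$. The vector $z$ points, in the limit, toward the ball that appears largest.

The second lemma checks admissibility for the set and the function together.

**Lemma 3.2.** *Suppose that $\|d(y)\|=1$ for all $y\in Y'$ and that $\bar x\in\operatorname{int}\bar X(d)$. Then $\bar X(d)$ and $f=f(\cdot\mid d)$ are both admissible.*

*Proof.* The infimum of $d(y)^\top(u'-y)$ over $u\in B(x,r)$ is $d(y)^\top(x'-y)-r$. Consequently,

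$$B(x,r)\subseteq\bar X(d)\iff f(x)\ge r.$$

So $\operatorname{int}\bar X(d)=\{x:f(x)>0\}$, and in particular $f(\bar x)>0$. For $x\in Y$, the term $y=x'$ in (2) vanishes, so $f(x)\le0$ and $x\notin\operatorname{int}\bar X(d)$.

The function $f$ is an infimum of affine 1-Lipschitz functions and is finite at $\bar x$. It is therefore finite everywhere, concave and 1-Lipschitz. The set $\bar X(d)$ is an intersection of closed halfspaces, so it is closed and convex. □

*Proof of Theorem 2.2(a).* Given an admissible $X$, set $d(y)=z/\|z\|$ for each $y\in Y'$, with $z$ as in Lemma 3.1. Then $X\subseteq\bar X(d)$. Hence $\bar x\in\operatorname{int}\bar X(d)$, and Lemma 3.2 applies. □

*Proof of Theorem 2.2(b).* For the first assertion, apply Lemma 3.2 to $\bar d(y)=d(y)/\|d(y)\|$.

Conversely, let $f$ be admissible. The set $X=\{x:f(x)\ge0\}$ is closed and convex, and has $\bar x$ in its interior. Any $x\in\operatorname{int}X$ can be written as $\lambda\bar x+(1-\lambda)u$ with $u\in X$ and $0<\lambda<1$. Then $f(x)\ge\lambda f(\bar x)>0$, so $x\notin Y$. □

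## 4 Application to strongest cuts

At a point $x=\bar x+\sum_i\mu_i\xi_i$ of $K$, condition (1) turns a cut generated by $X$ into

$$\sum_{i=1}^k\tau_i(X)\,\mu_i\ge1. \tag{3}$$

Both validity and strength can be read from this form.

**Lemma 4.1.** *Every convexity cut is valid.*

*Proof.* Let $X$ be admissible, and let $w=\bar x+\sum_i\mu_i\xi_i\in Y$ with $\mu\ge0$. Apply Lemma 3.1 with $y=w'$, and put $h(x)=z^\top(x'-w')$. This affine function is nonconstant and is nonnegative on $X$, so $h(\bar x)>0$.

For $0<t<t_i(X)$ we have $h(\bar x)+t\,z^\top\xi_i'\ge0$. Dividing by $t$ and letting $t\uparrow t_i(X)$ gives $z^\top\xi_i'\ge-\tau_i(X)h(\bar x)$. Therefore

$$0=h(w)\ge h(\bar x)\Big(1-\sum_i\tau_i(X)\mu_i\Big),$$

which is (3). □

*Proof of Theorem 2.2(c) for independent directions.* Let $X$ generate a strongest cut, and take an admissible $\bar X=\bar X(d)\supseteq X$ from part (a). Then $\tau_i(\bar X)\le\tau_i(X)$ for every $i$. By independence, system (1) is solvable for $\bar X$, so $\bar X$ generates a cut. That cut is valid by Lemma 4.1, and by (3) it implies the given cut on $K$.

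If $\tau_i(\bar X)<\tau_i(X)$ for some $i$, the point $\bar x+\xi_i/\tau_i(X)$ would satisfy the given cut but not the new one. The new cut would then be stronger, which is impossible. So $\tau_i(\bar X)=\tau_i(X)$ for all $i$, and $\bar X$ generates the given cut. Part (b) supplies the function. □

**Remark 4.2.** Independence was used only to solve (1) for the enlarged set, a step that [6] takes for granted. When $p=n$, the step can be avoided, as Appendix A shows. When $p<n$, the conclusion itself can fail.

**Example 4.3.** Let $n=k=4$, $p=2$, $\bar x=0$ and $Y'=\{(1,0),(0,1),(1,1)\}$. Let $K$ be the cone over a square with edge directions

$$\xi_1=(1,0,1,0),\quad \xi_2=(0,1,1,0),\quad \xi_3=(1,1,1,0),\quad \xi_4=(0,0,1,0).$$

The set $X=\{x:x_1\le1,\ x_2\le1,\ x_3\le1\}$ is admissible and has $\tau_i(X)=1$ for all $i$. It generates the cut $x_3\ge1$.

This cut is strongest. Suppose a valid inequality $a^\top x\ge b$ implies it on $K$. For $i=1,2,3$, that inequality holds at $\xi_i\in K\cap Y$ and fails at $t\xi_i$ for $0\le t<1$. Hence $b>0$ and $a^\top\xi_i=b$ for $i=1,2,3$. Since $\xi_4=\xi_1+\xi_2-\xi_3$, we also have $a^\top\xi_4=b$. The two inequalities thus have the same solutions in $K$.

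However, $\xi_4'=0$, so every admissible $\bar X(d)$ contains the whole fourth edge and has $\tau_4(\bar X(d))=0$. No such set generates $x_3\ge1$.

## A Proof of Theorem 2.2(c) when $p=n$

Here $Y'=Y$, and the edge directions may be dependent. Let $X$ generate a strongest cut $\alpha^\top(x-\bar x)\ge1$, and write $\tau_i=\tau_i(X)$. Take the unit normals $d(y)$ from the proof of part (a). If every $\tau_i$ is zero, then $\bar X(d)\supseteq X$ contains every edge and already generates the cut. So assume that $\tau_j>0$ for some $j$, whence $\alpha\ne0$.

We first observe that

$$\inf\{\alpha^\top(y-\bar x):y\in K\cap Y\}=1. \tag{4}$$

The infimum is at least one by Lemma 4.1. If it were larger, or infinite, then $\alpha^\top(x-\bar x)\ge s$ would be valid for some $s>1$. That inequality excludes $\bar x+\xi_j/\tau_j$, so it would be stronger than the given cut.

Now redefine $d(y)=-\alpha/\|\alpha\|$ for $y\in K\cap Y$. By (4), the halfspaces belonging to these points intersect in

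$$G=\{x:\alpha^\top(x-\bar x)\le1\}.$$

The remaining halfspaces still contain $X$. Hence

$$X\cap G\subseteq\bar X(d)\subseteq G.$$

Since $\bar x\in\operatorname{int}(X\cap G)$, Lemma 3.2 shows that $\bar X(d)$ and $f(\cdot\mid d)$ are admissible. Both $X$ and $G$ meet the $i$th edge in $\{\bar x+t\xi_i:t\ge0,\ \tau_it\le1\}$, so $\bar X(d)$ does too. Thus $\tau_i(\bar X(d))=\tau_i$ for all $i$, and $\bar X(d)$ and $f(\cdot\mid d)$ generate the given cut. □
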